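\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Separating leverage from price-level scaling\\ in the daily panel of electricity prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electricity prices and their volatility tend to rise together. This may reflect correlated shocks, which is a leverage effect, or only that volatility scales with the price level. We prove that the law of daily prices tells the two apart in a semiparametric model. Prices are unknown increasing functions of local averages of a linear stochastic partial differential equation, with an arbitrary exponentially stable semigroup, light-tailed L\'evy noise and an unknown number of independent Heston volatility factors. The factors have distinct mean-reversion rates, and each affects every delivery period with imperfect leverage. We determine exactly when two such models give the same daily panel. The copula alone identifies the number of factors, their dynamics and all leverage correlations, and the marginal laws then identify the level scaling. The proof combines a ratio limit theorem for the day after an extreme price with the inverse spectral theorem of de Branges. Without the L\'evy noise and under a H\"older condition, we obtain a consistent rank-based estimator. In contrast, a test for leverage that holds its level over all semigroups has only trivial power against nondegenerate alternatives.
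\end{abstract}

\section{Introduction}

The leverage effect is the correlation between shocks to a price and shocks to its volatility. It is negative for equities. For electricity it is often reported to be positive, and it is then called an inverse leverage effect (Knittel \& Roberts, 2005). There is a competing explanation of the same evidence. Supply curves for electricity are convex, so a given demand shock moves the price more when the price is already high (Barlow, 2002; Kanamura, 2009). Volatility then rises with the price even if no shocks are correlated.

Kloster and Benth (2026a) study this question for the full panel of day-ahead prices, which they view as local averages of a curve solving a stochastic partial differential equation (SPDE). They call leverage \emph{strong} when it is not explained by price-level scaling or by mean-reversion in volatility, and their regressions find no evidence of it. Their analysis also shows why the question is hard. Prices are set once a day, so infill methods are unavailable. Realized covariation sees the variance only after smoothing by an unknown semigroup (see also Kloster \& Benth, 2026b). Finally, local averages do not reveal the curve, so regression need not remove the propagation of old shocks unless a closure condition holds. It is therefore not clear that leverage and level scaling have different implications for the data at all.

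We show that they do. Let $X_t$ solve a linear SPDE in $L^2(\mathbb S^1)$, let $0=h_0<\dots<h_d=2\pi$ delimit the delivery periods, and let the price in period $i$ of day $n$ be
\begin{equation}\label{eq:obs}
P_n^{(i)}=\phi_i\big(Y_n^{(i)}\big),\qquad Y_n^{(i)}=\frac1{h_i-h_{i-1}}\int_{h_{i-1}}^{h_i}X_n(h)\,dh .
\end{equation}
Affine maps $\phi_i$ give the observation scheme of Kloster and Benth (2026a). Unknown increasing maps act as supply curves and produce an unknown level scaling. They also make the marginal laws of prices essentially arbitrary, so that skewness says nothing about leverage. We let finitely many independent Heston (1993) factors drive both the volatility and the drift of $X$, and we add light-tailed L\'evy noise for spikes. The factors must have distinct mean-reversion rates and must affect every period with imperfect leverage. The semigroup need only be exponentially stable.

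Our main result, Theorem~\ref{thm:main}, describes all observational equivalences in this class. The level scaling, the number of factors and the leverage of each factor in each period are identified. So is the stochastic variance before smoothing by the semigroup.

We know of no earlier result that separates leverage from an unknown level scaling at a fixed sampling frequency. Nonparametric measurement of leverage relies on high-frequency data (A\"it-Sahalia et al., 2013; Wang \& Mykland, 2014). So do the volatility estimators of Benth et al.\ (2022, 2024) and the kernel estimator of Brockwell et al.\ (2013). At a fixed frequency, even Gaussian systems of finite dimension suffer from aliasing (Hansen \& Sargent, 1983; Phillips, 1973). The idea that non-Gaussianity or changing volatility can restore identification is established for vector autoregressions and moving averages (Gouri\'eroux et al., 2020; Lewis, 2021; Tank et al., 2019). The closest work on the maps $\phi_i$ is Bu et al.\ (2021), who treat an unknown monotone transformation of a parametric scalar diffusion, where the observed process is Markov. Spectral identification of scalar diffusions goes back to Hansen et al.\ (1998). We build on the classical link between square-root processes and Sturm--Liouville equations (Pitman \& Yor, 1982), and on the uniqueness theorem of de Branges (1968).

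Section~\ref{sec:model} formulates the model. Section~\ref{sec:ident} states the identification theorem and its three ingredients. Section~\ref{sec:est} treats estimation and testing, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app}.

\section{Model formulation}\label{sec:model}

Time is measured in days and runs over $\R$. Let $W^1,\dots,W^J$ be cylindrical Wiener processes on $L^2(\mathbb S^1)$ and let $L$ be an $L^2(\mathbb S^1)$-valued L\'evy process. These are independent, and their increments generate the filtration $\mathcal F_t$. For unit vectors $\eta_j$, put $B^j=\langle\eta_j,W^j\rangle$. The volatility factors are the stationary strong solutions of
\begin{equation}\label{eq:v}
dv^j_t=\big(\tfrac12\nu_j-\kappa_jv_t^j\big)dt+\sqrt{v_t^j}\,dB_t^j .
\end{equation}
Every Heston factor has this form after rescaling, and $v_t^j$ is gamma distributed with shape $\nu_j$ and rate $2\kappa_j$. The latent curve is the stationary mild solution of
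\begin{equation}\label{eq:X}
dX_t=\Big(\mathcal AX_t+\sum_{j=1}^Jv_t^j\mu_j\Big)dt+\sum_{j=1}^J\sqrt{v_t^j}\,\sigma_j\,dW_t^j+dL_t .
\end{equation}
Here $\mathcal A$ generates a $C_0$-semigroup $\mathcal S$, the $\mu_j$ lie in $L^2(\mathbb S^1)$, and the $\sigma_j$ are Hilbert--Schmidt operators. The process $L$ carries any constant drift, constant volatility and spikes. We observe \eqref{eq:obs} for integer $n$, and write $Y_n=AX_n$ with $A:L^2(\mathbb S^1)\to\R^d$ the averaging operator.

Let $e_1,\dots,e_d$ be the standard basis of $\R^d$ and put $\sigma_{ij}=\sigma_j^*A^*e_i$. The \emph{leverage} of factor $j$ in period $i$ is
\[
\varrho_{ij}=\langle\sigma_{ij},\eta_j\rangle/\|\sigma_{ij}\| .
\]
This is the correlation between the shock to $v^j$ and the shock that factor $j$ delivers to period $i$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The semigroup $\mathcal S$ is exponentially stable.
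\item[(ii)] $J\ge1$, $0<\kappa_1<\dots<\kappa_J$, and $\nu_j>0$ for all $j$.
\item[(iii)] $\sigma_{ij}\ne0$ and $|\varrho_{ij}|<1$ for all $i,j$.
\item[(iv)] $\E e^{c\|L_1\|}<\infty$ for all $c>0$.
\item[(v)] Each $\phi_i:\R\to\R$ is continuous and strictly increasing, and each $Y_0^{(i)}$ has mean zero and variance one.
\end{enumerate}
\end{assumption}

Condition (iv) allows compound Poisson spikes of bounded or Gaussian size. The moment condition in (v) is a normalization. Indeed, we may multiply $X$ by a positive function that is constant on each period, and then add an element of the domain of the new generator. This gives a model of the same form with the same $\varrho$, and the $\phi_i$ absorb the change.

\begin{remark}
If $Y$ is a continuous semimartingale and $\phi_i$ is smooth, the martingale part of $dP^{(i)}_t$ is
\[
(\phi_i'\circ\phi_i^{-1})\big(P_t^{(i)}\big)\sum_j\sqrt{v_t^j}\,\langle\sigma_{ij},dW_t^j\rangle .
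\]
Prices and volatility can thus move together through the level scaling $\phi_i'\circ\phi_i^{-1}$, through the drifts $\mu_j$, or through correlated shocks. We take $\varrho\neq0$ as the structural counterpart of strong leverage.
\end{remark}

By \eqref{eq:v}, $v_t^j-\E v_t^j=\int_{-\infty}^te^{-\kappa_j(t-s)}\sqrt{v_s^j}\,dB_s^j$. The stochastic Fubini theorem therefore splits $Y$ into independent components,
\begin{equation}\label{eq:ma}
Y=Y^{[0]}+\sum_{j=1}^JY^{[j]},\qquad Y_n^{[j]}=\int_{-\infty}^nK_j(n-s)\sqrt{v_s^j}\,dW_s^j ,
\end{equation}
where $Y_n^{[0]}$ is a constant plus $\int_{-\infty}^nA\mathcal S(n-s)\,dL_s$, and
\[
K_j(u)=A\mathcal S(u)\sigma_j+\langle\eta_j,\cdot\rangle\int_0^ue^{-\kappa_j(u-s)}A\mathcal S(s)\mu_j\,ds .
\]
The kernels $K_j$ are continuous, $K_j(0)=A\sigma_j$, and $\|\mathcal S(u)\|+\|K_j(u)\|\le Ce^{-\omega u}$ for some $\omega>0$. We choose $\omega$ so that no $\kappa_j/\omega$ is an integer. The results of Section~\ref{sec:ident} use nothing else about the kernels. They hold for all continuous, exponentially decaying $K_j$ in \eqref{eq:ma}, with $\sigma_{ij}=K_j(0)^*e_i$.

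\section{Identification of the leverage effect}\label{sec:ident}

Let $F_i$ be the distribution function of $Y_0^{(i)}$. It is continuous and strictly increasing by Proposition~\ref{prop:ratio} below. The \emph{copula} of the panel is the law of the array $U_n^{(i)}=F_i(Y_n^{(i)})$. This array is also the probability integral transform of the prices, so the copula is what their ranks reveal in a long sample. We mark the ingredients of a second model by a tilde.

\begin{theorem}\label{thm:main}
Two models satisfying Assumption~\ref{ass} have the same copula if and only if the following conditions hold.
\begin{enumerate}
\item[(a)] $J=\widetilde J$, and $\kappa_j=\widetilde\kappa_j$ and $\nu_j=\widetilde\nu_j$ for all $j$.
\item[(b)] For all $j$, all real $u\ge0$ and all integers $m\ge0$,
\[
K_j(u)\eta_j=\widetilde K_j(u)\widetilde\eta_j,\qquad K_j(u+m)K_j(u)^*=\widetilde K_j(u+m)\widetilde K_j(u)^* .
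\]
\item[(c)] The sequences $Y^{[0]}$ and $\widetilde Y^{[0]}$ have the same law.
\end{enumerate}
The two price panels have the same law if and only if, in addition, $\phi_i=\widetilde\phi_i$ for all $i$.
\end{theorem}

Although the data are daily, (b) holds at every real lag, including lags within the day. Taking $u=m=0$ gives the following.

\begin{corollary}
Under Assumption~\ref{ass}, the copula determines $J$ and all leverage correlations $\varrho_{ij}$. In particular, no choice of level scaling, drift and semigroup lets a model without leverage reproduce the panel of a model with leverage. The copula also determines the law of the unsmoothed variance process $(A\Sigma_tA^*)_{t\in\R}$, where $\Sigma_t=\sum_jv_t^j\sigma_j\sigma_j^*$.
\end{corollary}

\begin{remark}
The semigroup and the $\mu_j$ are identified only to the extent described by (b) and (c). A Wiener component of $L$ is not part of $\Sigma_t$, and it remains subject to aliasing. Some condition like (ii) is needed to identify $J$, since two factors with the same rate and kernel act as one factor whose shape is the sum of theirs.
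\end{remark}

The proof removes three obstacles, which we now discuss in turn.

\subsection{Undoing the semigroup smoothing}

Consider one factor and drop its index. Call $k:[0,\infty)\to L^2(\mathbb S^1)$ \emph{admissible} if it is c\`adl\`ag and $\|k(u)\|=O(e^{-\omega u})$. Put
\[
Z_k=\int_{-\infty}^0\sqrt{v_s}\,\langle k(-s),dW_s\rangle,\qquad f=\|k\|^2,\qquad \ell=\langle k,\eta\rangle ,
\]
and define, for imaginary $z$,
\begin{equation}\label{eq:r}
r_k(z)=\frac{\E[(v_0-\E v_0)e^{zZ_k}]}{\nu\,\E e^{zZ_k}} .
\end{equation}
The denominator does not vanish, by Lemma~\ref{lem:transform}. This function is a Fourier version of the regression of volatility on the latent price level.

\begin{proposition}\label{prop:weyl}
The function $r_k$ depends only on $(\kappa,f,\ell)$. Conversely, $\kappa$ and $r_k$ determine $f(u)$ and $\ell(u)$ for every $u\ge0$.
\end{proposition}

The reason is that $z\,r_k(z)+z/(2\kappa)$ is the Weyl function of a canonical system. Its Hamiltonian is a rescaled covariance matrix of the price shock and the volatility shock at lag $u$.

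\subsection{Filtering out the propagation}

The factor $v_0$ in \eqref{eq:r} is not observed, so we look for its trace in later prices. Those prices also carry the propagation of old shocks, which may decay more slowly than volatility does. In a cumulant of order $p$, however, the propagation decays at rate at least $p\omega$, while the volatility term still decays at rate $\kappa$.

For a finitely supported sequence $b=(b_m)_{m\ge0}$ in $\R^d$, write $\langle b,Y\rangle=\sum_m\langle b_m,Y_{-m}\rangle$. Then $\langle b,Y^{[j]}\rangle=Z_{k_{j,b}}$, where $k_{j,b}(u)=\sum_{m\le u}K_j(u-m)^*b_m$. With derivatives taken along the imaginary axis, define
\[
\Delta_{p,n}(b;Y)=\frac1{p!}\,\partial_z^p\Big|_{z=0}\log\frac{\E\exp\big(zY_n^{(1)}+\ii\langle b,Y\rangle\big)}{\E\exp\big(zY_n^{(1)}\big)} .
\]
This depends only on the law of $Y$, and it is additive over the independent components in \eqref{eq:ma}.

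\begin{proposition}\label{prop:filter}
Let Assumption~\ref{ass} hold, and let $p$ be even with $p\omega>\kappa_J$. As $n\to\infty$, we have $\Delta_{p,n}(b;Y^{[0]})=O(e^{-p\omega n})$ and
\[
e^{\kappa_jn}\Delta_{p,n}(b;Y^{[j]})\longrightarrow\Psi_{j,p}\,\nu_j\,r_{k_{j,b}}(\ii),\qquad j=1,\dots,J .
\]
The constant $\Psi_{j,p}$ is strictly positive. It depends only on $p$, $\kappa_j$ and the functions $K_jK_j^*$ and $K_j\eta_j$.
\end{proposition}

\subsection{Handling the level scaling}

The two preceding results concern $Y$, whereas we observe its image under unknown maps. We recover the scale of $Y$ from days on which an ordinary price follows an extreme one. On such days volatility is very high, and the latent density is locally an exponential function.

\begin{proposition}\label{prop:ratio}
Let Assumption~\ref{ass} hold and fix $i$. Then $Y_0^{(i)}$ has a positive density. Moreover, there is a number $c_i\in\R$ such that, for all bounded intervals $I,I'$ of positive length,
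\[
\lim_{y\to\infty}\frac{\PP\big(Y_{-1}^{(i)}>y,\ Y_0^{(i)}\in I\big)}{\PP\big(Y_{-1}^{(i)}>y,\ Y_0^{(i)}\in I'\big)}=\frac{\int_Ie^{-c_is}\,ds}{\int_{I'}e^{-c_is}\,ds}.
\]
\end{proposition}

Only affine homeomorphisms of the line carry one such exponential measure to another. This is what separates level scaling from leverage.

\section{Estimation and testing}\label{sec:est}

Given $N$ days of data, let $\widehat U_n^{(i)}=N^{-1}\#\{m\le N:P_m^{(i)}\le P_n^{(i)}\}$. Extend these ranks periodically in $n$, and let $\widehat{\mathcal C}_N$ be the law of the resulting sequence when started on a uniformly chosen day. List all monomials in the coordinates of $[0,1]^{d\times\mathbb N}$ as $\pi_1,\pi_2,\dots$, with repetitions allowed, so that $\pi_l$ has degree at most $l$ and involves only the first $l$ days. Weak convergence is then metrized by
\[
\mathsf d(\mathcal C,\mathcal C')=\sum_{l\ge1}2^{-l}\Big|\int\pi_l\,d\mathcal C-\int\pi_l\,d\mathcal C'\Big| .
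\]
For an integer $R\ge1$, let $\mathcal M_R$ be the set of copulas of representations \eqref{eq:ma} with $Y^{[0]}=0$ and $1\le J\le R$ that satisfy the following bounds. All the numbers $\kappa_j$, $\nu_j$, $\kappa_{j+1}-\kappa_j$ and $\|\sigma_{ij}\|^2(1-\varrho_{ij}^2)$ lie in $[1/R,R]$, and
\[
\|K_j(u)\|\le Re^{-u/R},\qquad\|K_j(u)-K_j(u')\|\le R|u-u'|^{1/R}\quad\text{for }|u-u'|\le1 .
\]
Take the least $R$ with $\mathsf d(\widehat{\mathcal C}_N,\mathcal M_R)\le1/\log N$, or $R=1$ if there is none. Select measurably an element of $\mathcal M_R$ nearest to $\widehat{\mathcal C}_N$. Let $(\widehat J_N,\widehat\varrho_N)$ be its number of factors and its leverage matrix, which are well defined by Theorem~\ref{thm:main}. This selection among nested compact classes is in the spirit of Dembo and Peres (1994).

\begin{theorem}\label{thm:est}
Let Assumption~\ref{ass} hold with $L$ deterministic. Suppose that each map $u\mapsto A\mathcal S(u)\sigma_j$ is H\"older continuous on $[0,\infty)$ of some positive order. Then $\PP(\widehat J_N=J)\to1$ and $\widehat\varrho_N\to\varrho$ in probability.
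\end{theorem}

The estimator needs no knowledge of the semigroup, the level scaling or the H\"older order. The H\"older condition always holds for damped heat and rotation semigroups, since these satisfy $\|A(\mathcal S(u)-I)\|=O(u^{1/4})$ as $u\downarrow0$. The construction shows that consistent estimation is possible, but it is not a practical algorithm and we claim no rate. In fact, the convergence cannot be uniform, by a phenomenon of the type found by Bahadur and Savage (1956).

\begin{proposition}\label{prop:test}
Let a model satisfy Assumption~\ref{ass} and be nondegenerate, in the sense that $\sum_jA\sigma_j(I-\eta_j\otimes\eta_j)\sigma_j^*A^*$ is positive definite. Let $\varrho'\in(-1,1)^{d\times J}$. There is a sequence of models satisfying Assumption~\ref{ass}, all with leverage $\varrho'$, whose laws of $(P_1,\dots,P_N)$ converge in total variation to that of the given model, for every $N$.
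\end{proposition}

Take $\varrho'=0$. If a test of no leverage holds its level over all models in Assumption~\ref{ass}, then its power against any nondegenerate model is at most that level. Finite-sample conclusions about strong leverage therefore need a further restriction, such as a bound on how fast the semigroup acts within the day.

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{ass}, leverage and price-level scaling have different implications for daily electricity prices. The law of the panel determines both, along with the volatility factors and their unsmoothed variance, without a closure condition or any knowledge of the semigroup. Without L\'evy noise and under a H\"older condition, the leverage can be estimated consistently from ranks. Uniform inference is impossible without further restrictions.

Our proofs use the square-root dynamics and independence of the factors, and the light tails of the spikes. They also require the level scaling of each period to act through that period's own price, with linear mean-reversion on the transformed scale. We leave open whether identification survives for general volatility diffusions or heavy-tailed spikes, and which rates are attainable on smoothness classes.

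\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y., Fan, J., \& Li, Y. (2013). The leverage effect puzzle: Disentangling sources of bias at high frequency. \emph{Journal of Financial Economics, 109}.

Bahadur, R. R., \& Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics, 27}.

Barlow, M. T. (2002). A diffusion model for electricity prices. \emph{Mathematical Finance, 12}.

Benth, F. E., Schroers, D., \& Veraart, A. E. D. (2022). A weak law of large numbers for realised covariation in a Hilbert space setting. \emph{Stochastic Processes and their Applications, 145}.

Benth, F. E., Schroers, D., \& Veraart, A. E. D. (2024). A feasible central limit theorem for realised covariation of SPDEs in the context of functional data. \emph{Annals of Applied Probability, 34}.

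Brockwell, P. J., Ferrazzano, V., \& Kl\"uppelberg, C. (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. \emph{Journal of Time Series Analysis, 34}.

Bu, R., Hadri, K., \& Kristensen, D. (2021). Diffusion copulas: Identification and estimation. \emph{Journal of Econometrics, 221}.

de Branges, L. (1968). \emph{Hilbert spaces of entire functions}. Prentice-Hall.

Dembo, A., \& Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Annals of Statistics, 22}.

Gouri\'eroux, C., Monfort, A., \& Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Review of Economic Studies, 87}.

Hansen, L. P., \& Sargent, T. J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica, 51}.

Hansen, L. P., Scheinkman, J. A., \& Touzi, N. (1998). Spectral methods for identifying scalar diffusions. \emph{Journal of Econometrics, 86}.

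Heston, S. L. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Review of Financial Studies, 6}.

Kanamura, T. (2009). A supply and demand based volatility model for energy prices. \emph{Energy Economics, 31}.

Kloster, T. K., \& Benth, F. E. (2026a). The fine structure of electricity price volatility. arXiv:2605.13320.

Kloster, T. K., \& Benth, F. E. (2026b). Forecasting of volatility and risk premia in electricity markets. arXiv:2606.05991.

Knittel, C. R., \& Roberts, M. R. (2005). An empirical examination of restructured electricity prices. \emph{Energy Economics, 27}.

Lewis, D. J. (2021). Identifying shocks via time-varying volatility. \emph{Review of Economic Studies, 88}.

Lukacs, E. (1970). \emph{Characteristic functions} (2nd ed.). Griffin.

Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. \emph{Journal of Econometrics, 1}.

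Pitman, J., \& Yor, M. (1982). A decomposition of Bessel bridges. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 59}.

Remling, C. (2018). \emph{Spectral theory of canonical systems}. De Gruyter.

Tank, A., Fox, E. B., \& Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika, 106}.

Wang, C. D., \& Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. \emph{Journal of the American Statistical Association, 109}.

\endgroup

\appendix
\section{Proofs}\label{app}

The letters $C$ and $c$ denote positive constants that may change from line to line. We begin with one factor and an admissible $k$. Let $g\ge0$ be bounded, measurable and zero outside $[0,1]$, and put $V_g=\int_0^1g(u)v_{-u}\,du$. For $z\in\mathbb C$, consider on $u\ge0$ the system
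\begin{equation}\label{eq:lin}
x'=-\tfrac12(z\ell x+\chi),\qquad\chi'=\big(\tfrac12z^2f-g\big)x+\big(\tfrac12z\ell-\kappa\big)\chi .
\end{equation}
Let $(x_1,\chi_1)$ and $(x_2,\chi_2)$ be the solutions starting at $(1,0)$ and $(0,1)$. Liouville's formula gives
\begin{equation}\label{eq:det}
e^{\kappa u}(x_1\chi_2-x_2\chi_1)=1 .
\end{equation}
Fix $0<\epsilon<\min(\kappa,2\omega)$. For any solution, $E=|x|+e^{\epsilon u}|\chi|$ satisfies $E'\le Ce^{-cu}E$ and $|x'|\le Ce^{-cu}E$, locally uniformly in $z$. By Gronwall's inequality, the limits
\[
\alpha_g(z)=\lim_{u\to\infty}x_1(u,z),\qquad\beta_g(z)=\lim_{u\to\infty}x_2(u,z)
\]
exist locally uniformly and are entire. The same bound shows that they are analytic in any finite set of parameters on which $k$ depends linearly. We drop the subscript when $g=0$, and note that $\alpha(0)=1$ and $\beta(0)=-1/(2\kappa)$.

The next lemma is the usual affine transform formula, in the form that we need.

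\begin{lemma}\label{lem:transform}
For imaginary $z$ and real $\gamma\le0$,
\begin{equation}\label{eq:transform}
\E\exp(zZ_k+\gamma v_0-V_g)=\Big(e^{\frac z2\int_0^\infty\ell}\,\big(\alpha_g(z)+\gamma\beta_g(z)\big)\Big)^{-\nu}\ne0,
\end{equation}
with the branch continued from $z=0$. For real $z\ge0$, the expectation $\E\exp(zZ_k-V_g)$ is finite if and only if $\alpha_g$ has no zero in $[0,z]$. It is then given by \eqref{eq:transform} with $\gamma=0$.
\end{lemma}

\begin{proof}
Let $z=\ii\theta$ and let $\psi$ solve
\begin{equation}\label{eq:ric}
\psi'=\tfrac12\big(z^2f+2z\ell\psi+\psi^2\big)-\kappa\psi-g,\qquad\psi(0)=\gamma .
\end{equation}
Its real part $a$ satisfies $a'=\frac12a^2-\kappa a-g-\frac12\|\theta k+(\operatorname{Im}\psi)\eta\|^2$, so $a\le0$. Hence
\[
\tfrac12(|\psi|^2)'=-\big(\tfrac12\theta^2f+g\big)a+\tfrac12a|\psi|^2-\kappa|\psi|^2\le\big(\tfrac12\theta^2f+g\big)|\psi|-\kappa|\psi|^2 .
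\]
Thus $\psi$ exists globally and decays exponentially. For $t\in[-T,0]$, put
\[
I_t=z\int_{-T}^t\sqrt{v_s}\,\langle k(-s),dW_s\rangle-\int_{-T}^tg(-s)v_s\,ds .
\]
By It\^o's formula, $\exp(I_t+\psi(-t)v_t+\frac\nu2\int_0^{-t}\psi)$ is a local martingale. It is bounded by one in modulus, so
\begin{equation}\label{eq:cond}
\E\big[e^{I_0+\gamma v_0}\mid\mathcal F_{-T}\big]=\exp\Big(\psi(T)v_{-T}+\frac\nu2\int_0^T\psi\Big).
\end{equation}
Letting $T\to\infty$ shows that the left side of \eqref{eq:transform} equals $\exp(\frac\nu2\int_0^\infty\psi)$. With $x(u)=\exp(-\frac12\int_0^u(z\ell+\psi))$, the pair $(x,\psi x)$ solves \eqref{eq:lin} from $(1,\gamma)$. So $x(\infty)=\alpha_g+\gamma\beta_g$, which proves \eqref{eq:transform}.

For real $z$ we use a classical fact (Lukacs, 1970, Theorem 7.1.1). If the Fourier transform of a finite positive measure is analytic near zero, then its Laplace transform is finite on an open interval around zero, and each finite endpoint of the largest such interval is a singularity. The right side of \eqref{eq:transform}, with $\gamma=0$, continues analytically along the positive axis up to the first zero of $\alpha_g$, where it tends to infinity. The claim follows.
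\end{proof}

\paragraph{Proof of Proposition~\ref{prop:weyl}}
\begin{proof}
Take $g=0$. Differentiating \eqref{eq:transform} in $\gamma$ at zero gives $r_k=-\beta/\alpha-1/(2\kappa)$, which depends only on $(\kappa,f,\ell)$. Hence $\kappa$ and $r_k$ determine the meromorphic function $q(z)=-z\beta(z)/\alpha(z)$.

If $(x,\chi)$ solves \eqref{eq:lin} and $z\ne0$, then $w=(x,e^{\kappa u}\chi/z)^\top$ solves the canonical system
\begin{equation}\label{eq:can}
w'=z\begin{pmatrix}0&-1\\1&0\end{pmatrix}\mathsf Hw
\end{equation}
with
\[
\mathsf H(u)=\frac12\begin{pmatrix}e^{\kappa u}f(u)&\ell(u)\\\ell(u)&e^{-\kappa u}\end{pmatrix}.
\]
This matrix is positive semidefinite because $\ell^2\le f$. The first row of the fundamental matrix is $(x_1,zx_2)$.

We use the following theorem of de Branges (1968); see Remling (2018, Chapters 3 and 5). Let $\mathsf H$ be a measurable function from $[0,\infty)$ to the real positive semidefinite $2\times2$ matrices of trace one. Let $T(t,z)$ be the fundamental matrix of \eqref{eq:can}, with $T(0,z)=I$. Then the Weyl function $-\lim_{t\to\infty}T_{12}/T_{11}$ exists on the upper half-plane, and it determines $\mathsf H$ almost everywhere. It is either identically $\infty$ or a Herglotz function, that is, analytic with nonnegative imaginary part.

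To apply this, change time to $t=\int_0^u\operatorname{tr}\mathsf H$. If the new time interval is finite, continue the Hamiltonian beyond it by $\operatorname{diag}(1,0)$. The first row of $T$ is constant on the continuation. In both cases the Weyl function is $q$, so $q$ determines the Hamiltonian in the new time.

The integral of the Hamiltonian is unaffected by the time change. Its lower right entry at the original time $u$ is $(1-e^{-\kappa u})/(2\kappa)$, which is known and strictly increasing. This recovers the time change, and hence $\int_0^u\mathsf H$ for every $u$. By right-continuity, $f$ and $\ell$ are determined everywhere.
\end{proof}

For $g=0$ and $\gamma=0$, write $\psi(u,z)=\chi_1/x_1=\sum_{p\ge2}\psi_p(u)z^p$ near $z=0$.

\begin{lemma}\label{lem:zeros}
We have $\psi_p(u)=O(e^{-\min(p\omega,\kappa)u})$, and $\Psi_p=\lim_{u\to\infty}e^{\kappa u}\psi_p(u)$ exists if $p\omega>\kappa$. Suppose that $k\not\equiv0$. Then $\alpha$ has a zero, all its zeros are real and simple, and $\beta$ does not vanish at them. Moreover, $\Psi_p>0$ for even $p$ with $p\omega>\kappa$.
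\end{lemma}

\begin{proof}
By \eqref{eq:ric}, $\psi_p(0)=0$ and
\[
\psi_2'+\kappa\psi_2=\tfrac12f,\qquad\psi_p'+\kappa\psi_p=\ell\psi_{p-1}+\tfrac12\sum_{l=2}^{p-2}\psi_l\psi_{p-l}\quad(p\ge3).
\]
Recall that $p\omega\ne\kappa$. By induction, the right side is $O(e^{-p\omega u})$ if $p\omega<\kappa$, and $O(e^{-(\kappa+c)u})$ if $p\omega>\kappa$. This proves the first sentence.

Fix $u<\infty$, and let $w$ solve \eqref{eq:can} from $(1,0)^\top$, so that $w_1=x_1$. Differentiation gives
\[
\operatorname{Im}(\overline{w_1}w_2)(u)=\operatorname{Im}z\int_0^uw^*\mathsf Hw .
\]
If $x_1(u,z)=0$ for a nonreal $z$, then $\mathsf Hw=0$ almost everywhere on $[0,u]$. Then $w$ is constant and $x_1=1$, a contradiction. So the zeros of $x_1(u,\cdot)$ are real, and $w_2/w_1=e^{\kappa u}\psi(u,z)/z$ is a real meromorphic Herglotz function that vanishes at zero. By \eqref{eq:det}, every zero $\lambda$ of $x_1(u,\cdot)$ is a pole, necessarily simple, and the Herglotz representation reads
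\[
\frac{e^{\kappa u}\psi(u,z)}z=a_uz+\sum_\lambda\frac1{|\lambda\,x_2(u,\lambda)\,\partial_zx_1(u,\lambda)|}\Big(\frac1{\lambda-z}-\frac1\lambda\Big),\qquad a_u\ge0 .
\]
For even $p$, all contributions to the coefficient of $z^{p-1}$ are nonnegative. Each zero therefore satisfies
\begin{equation}\label{eq:mass}
e^{\kappa u}\psi_p(u)\,|\lambda|^{p+1}\,|x_2(u,\lambda)\,\partial_zx_1(u,\lambda)|\ge1 .
\end{equation}

If $\alpha$ had no zero, $q$ would be a real entire Herglotz function, hence affine, hence equal to $z/(2\kappa)$. Then $r_k=0=r_0$, and Proposition~\ref{prop:weyl} would give $k\equiv0$. So $\alpha$ has a zero. By Hurwitz's theorem, every zero $\lambda$ of $\alpha$ is a limit of zeros of $x_1(u,\cdot)$, and so it is real. For even $p$ with $p\omega>\kappa$, the limit of \eqref{eq:mass} is $\Psi_p|\lambda|^{p+1}|\beta(\lambda)\alpha'(\lambda)|\ge1$. This gives the remaining claims.
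\end{proof}

\paragraph{Proof of Proposition~\ref{prop:filter}}
\begin{proof}
Fix a factor and let $k=K^*e_1$, which is nonzero by Assumption~\ref{ass}(iii). The part of the first coordinate of $Y_n^{[j]}$ generated before time zero is
\[
\Pi_n=\int_{-\infty}^0\sqrt{v_s}\,\langle k(n-s),dW_s\rangle .
\]
By the Burkholder--Davis--Gundy inequality, every $L^m$-norm of $\Pi_n$ with $m<\infty$ is $O(e^{-\omega n})$. We condition on $\mathcal F_0$ and use \eqref{eq:cond}, shifted by $n$. The ratio defining $\Delta_{p,n}(b;Y^{[j]})$ becomes
\[
\frac{\E\exp\big(\psi(n,z)v_0+z\Pi_n+\ii Z_{k_{j,b}}\big)}{\E\exp\big(\psi(n,z)v_0+z\Pi_n\big)} .
\]
The coefficient of $z^p$ in its logarithm is a fixed finite linear combination of terms
\[
\psi_{p_1}(n)\cdots\psi_{p_s}(n)\,c_{s,m}(n),\qquad p_1+\dots+p_s+m=p,\quad p_l\ge2 .
\]
Here $c_{s,m}(n)$ is a joint cumulant of $s$ copies of $v_0$ and $m$ copies of $\Pi_n$. It is computed either under $\PP$, or with the bounded complex weight $e^{\ii Z_{k_{j,b}}}/\E e^{\ii Z_{k_{j,b}}}$. In both cases it is $O(e^{-m\omega n})$.

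By Lemma~\ref{lem:zeros}, such a term decays at rate at least $m\omega+\sum_l\min(p_l\omega,\kappa)$. If all $p_l\omega<\kappa$, this rate is $p\omega>\kappa$. Otherwise it exceeds $\kappa$ unless $(s,m)=(1,0)$. The terms with $(s,m)=(1,0)$ sum to $\psi_p(n)\,\nu\,r_{k_{j,b}}(\ii)$, and Lemma~\ref{lem:zeros} gives the stated limit.

For $Y^{[0]}$, the part generated after time zero is independent of $\mathcal F_0$ and cancels from the ratio. The characteristic functions do not vanish, by infinite divisibility. The part generated before time zero again has $L^m$-norms $O(e^{-\omega n})$. Only terms with $(s,m)=(0,p)$ remain, and these are $O(e^{-p\omega n})$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:ratio}}
\begin{proof}
Write $\xi=(\xi_0,\xi_1)=(Y_{-1}^{(i)},Y_0^{(i)})$ and $k_j=K_j^*e_i$. For a kernel $k$ of factor $j$, let $k^\perp=k-\langle k,\eta_j\rangle\eta_j$. Put
\[
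g_j=\|k_j^\perp\|^2\,\mathbf 1_{[0,1]},\qquad V=\sum_j\int_0^1g_j(u)v_{-u}^j\,du .
\]
By Assumption~\ref{ass}(iii), each $g_j$ is positive near zero, so $V>0$ almost surely. Let $\mathcal G$ be generated by $\mathcal F_{-1}$, $L$ and all the $B^j$. The factors and $\xi_0$ are $\mathcal G$-measurable. The increments of $W^j$ after time $-1$ in directions orthogonal to $\eta_j$ are independent of $\mathcal G$. Given $\mathcal G$, the variable $\xi_1$ is therefore normal with some mean $\bar\xi$ and variance $V$. In particular, it has a positive density.

\emph{Step 1: the domain of the moment generating function.} For $\theta=(\theta_0,\theta_1)\in\R^2$, factor $j$ enters $\langle\theta,\xi\rangle$ through the kernel
\[
k_{j,\theta}(u)=\theta_0k_j(u-1)\mathbf 1_{\{u\ge1\}}+\theta_1k_j(u).
\]
Let $\alpha_j(\theta)$ be the value of $\alpha$ at $z=1$ for this kernel. Its value at a real $z$ is then $\alpha_j(z\theta)$. By Lemma~\ref{lem:transform} and Assumption~\ref{ass}(iv), $M(\theta)=\E e^{\langle\theta,\xi\rangle}$ is finite exactly on
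\[
\Theta=\{\theta:\alpha_j(z\theta)\ne0\text{ for all }j\text{ and all }z\in[0,1]\}.
\]
On this set $M=M_0\prod_j\alpha_j^{-\nu_j}$, where $M_0$ is positive and continuous on $\R^2$. The set $\Theta$ is open and convex, and it contains zero.

We claim that $\Theta$ is bounded. Otherwise it contains a ray $\{z\theta:z\ge0\}$ with $\theta\ne0$. For $k=k_{1,\theta}$ we have $k^\perp\not\equiv0$. Write $Z_k=Z'+Z_{k^\perp}$, and let $V'$ be the variance of $Z_{k^\perp}$ given $B^1$. Choose $\epsilon>0$ with $\E e^{-\epsilon Z'}<\infty$, which is possible by Lemma~\ref{lem:transform}. For $z>\epsilon$, Jensen's inequality gives
\[
\E e^{\epsilon Z'+\epsilon zV'/2}\le\big(\E e^{zZ'+z^2V'/2}\big)^{\epsilon/z}=\big(\E e^{zZ_k}\big)^{\epsilon/z}<\infty .
\]
By Cauchy--Schwarz, $\E e^{\epsilon zV'/4}<\infty$ for all such $z$. So $Z_{k^\perp}$ has all exponential moments. But the function $\alpha$ of $k^\perp$ is even, and it has a real zero by Lemma~\ref{lem:zeros}. This contradicts Lemma~\ref{lem:transform}.

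Let $\theta^*$ maximize $\theta_0$ over the closure of $\Theta$. Then $\theta_0^*>0$, and $z\theta^*\in\Theta$ for $0\le z<1$. The set $\mathcal J=\{j:\alpha_j(\theta^*)=0\}$ is not empty. We shall prove the proposition with $c_i=\theta_1^*$.

\emph{Step 2: small conditional variances are negligible.} We show that
\begin{equation}\label{eq:kill}
\E\exp\big(z\langle\theta^*,\xi\rangle-tV\big)<\infty\quad\text{for some }z>1\text{ and }t>0 .
\end{equation}
By independence, it suffices to treat each factor for all small $t$ and for $z$ close enough to one. This is immediate if $j\notin\mathcal J$.

Let $j\in\mathcal J$. Consider \eqref{eq:lin} with the kernel $k_{j,\theta^*}$ and $z=1$. Let $(x,\chi)$ and $(x^t,\chi^t)$ be the solutions from $(1,0)$ for $g=0$ and $g=tg_j$, respectively. Then $x(\infty)=0$, and
\[
\big(e^{\kappa_ju}(x\chi^t-\chi x^t)\big)'=-t\,e^{\kappa_ju}g_j\,x\,x^t .
\]
Suppose that $x^t(\infty)=0$. On $[1,\infty)$ both pairs solve the system with $g=0$. Since $\beta(1)\ne0$ by Lemma~\ref{lem:zeros}, the solutions whose first component tends to zero form a line. The two pairs are thus proportional on $[1,\infty)$, and so $\int_0^1e^{\kappa_ju}g_jxx^t=0$. As $t\downarrow0$, however, this integral tends to $\int_0^1e^{\kappa_ju}g_jx^2$, which is positive because $x(0)=1$.

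Hence $\alpha_{tg_j}(1)\ne0$ for all small $t>0$. The function $\alpha_{tg_j}$ has no zero in $[0,1)$ either, since the corresponding expectations are finite. Lemma~\ref{lem:transform} now gives \eqref{eq:kill}. By Markov's inequality, we can fix $\epsilon>0$ so small that
\begin{equation}\label{eq:rest}
\PP\big(\xi_0>y,\ |\xi_1|\le\epsilon y,\ V<\epsilon y\big)\le Ce^{-(\theta_0^*+c)y},\qquad y>0 .
\end{equation}

\emph{Step 3: a lower bound.} For $j\in\mathcal J$, the zero of $z\mapsto\alpha_j(z\theta^*)$ at one is simple. We may therefore define $\mathbf n_j=\nabla\alpha_j(\theta^*)/\langle\theta^*,\nabla\alpha_j(\theta^*)\rangle$. For $y>1$, let $\mathbb Q_y$ be the probability with density proportional to $\exp((1-1/y)\langle\theta^*,\xi\rangle)$. For small $\zeta\in\R^2$, the point $(1-1/y)\theta^*+\zeta/y$ lies in $\Theta$ by convexity, and
\[
\E_{\mathbb Q_y}e^{\langle\zeta,\xi\rangle/y}=\frac{M(\theta^*+(\zeta-\theta^*)/y)}{M(\theta^*-\theta^*/y)}\longrightarrow\prod_{j\in\mathcal J}\big(1-\langle\mathbf n_j,\zeta\rangle\big)^{-\nu_j}.
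\]
Under $\mathbb Q_y$, the vector $\xi/y$ thus converges in law to $\sum_{j\in\mathcal J}\Gamma_j\mathbf n_j$, where the $\Gamma_j$ are independent gamma variables. The support of this limit is the cone generated by the $\mathbf n_j$.

This cone contains $(1,0)$. To see this, suppose that $\langle\mathbf n_j,\zeta\rangle<0$ for all $j\in\mathcal J$. By the implicit function theorem, the zero of $z\mapsto\alpha_j(z(\theta^*+s\zeta))$ near one is $1-s\langle\mathbf n_j,\zeta\rangle+o(s)$, and no other zero enters $[0,1]$ for small $s$. So $\theta^*+s\zeta\in\Theta$ for small $s>0$, and maximality gives $\zeta_0\le0$. Since $\langle\mathbf n_j,\theta^*\rangle=1$, we may subtract a small multiple of $\theta^*$ to reach the same conclusion whenever all $\langle\mathbf n_j,\zeta\rangle\le0$. Farkas' lemma gives the claim.

For each $\delta>0$, the event $\{1<\xi_0/y<1+\delta,\ |\xi_1/y|<\delta\}$ therefore has $\mathbb Q_y$-probability bounded away from zero for large $y$. By Jensen's inequality, $M$ is bounded away from zero on $\Theta$. Changing back to $\PP$ yields
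\begin{equation}\label{eq:lower}
\liminf_{y\to\infty}\frac1y\log\PP\big(\xi_0>y,\ |\xi_1|<\delta y\big)\ge-\theta_0^*-\delta\big(\theta_0^*+|\theta_1^*|\big).
\end{equation}

\emph{Step 4: from exponential rates to ratios.} Let $\varphi(s;\bar\xi,V)$ be the conditional normal density of $\xi_1$, and put
\[
D_y(s)=\E\big[\mathbf 1_{\{\xi_0>y,\,V\ge\epsilon y\}}\varphi(s;\bar\xi,V)\big],\qquad G_y(t)=\frac1y\log D_y(ty)+\theta_0^*+\theta_1^*t .
\]
By \eqref{eq:rest} and \eqref{eq:lower}, $D_y$ is positive for large $y$. We record three properties of $G_y$.

First, $G_y(t)+t^2/(2\epsilon)$ is convex. Indeed, $s\mapsto e^{s^2/(2\epsilon y)}\varphi(s;\bar\xi,V)$ is log-convex when $V\ge\epsilon y$, and mixtures of log-convex functions are log-convex.

Second, $\limsup_y\sup_{|t|\le2}G_y(t)\le0$. Indeed, let $\theta=z\theta^*$ with $0<z<1$. For $V\ge1$, completing the square gives $\varphi(s;\bar\xi,V)\le e^{-\theta_1s}\,\E[e^{\theta_1\xi_1}\mid\mathcal G]$. Hence $D_y(s)\le M(\theta)e^{-\theta_0y-\theta_1s}$ for $y\ge1/\epsilon$. Now let $y\to\infty$ and then $z\uparrow1$.

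Third, $\liminf_y\sup_{|t|\le\delta}G_y(t)\ge-C\delta$ for all small $\delta$. This follows from \eqref{eq:rest} and \eqref{eq:lower}, which bound $\int_{-\delta y}^{\delta y}D_y$ from below.

The convex functions $G_y(t)+t^2/(2\epsilon)$ are thus bounded above on $[-2,2]$, and bounded below at some point near zero. They are therefore uniformly bounded and uniformly Lipschitz on $[-1,1]$. Every subsequential limit is convex, vanishes at zero and is at most $t^2/(2\epsilon)$. Such a function is differentiable at zero, with derivative zero. By monotonicity of the difference quotients of convex functions, it follows that
\[
G_y(0)\to0,\qquad y\big(G_y(s/y)-G_y(0)\big)\to0,
\]
locally uniformly in $s$. Equivalently, $D_y(0)=e^{-\theta_0^*y+o(y)}$ and $D_y(s)/D_y(0)\to e^{-\theta_1^*s}$. The probability in \eqref{eq:rest} is $o(D_y(0))$. For every bounded interval $I$, we conclude that
\[
\frac{\PP(\xi_0>y,\ \xi_1\in I)}{D_y(0)}\longrightarrow\int_Ie^{-\theta_1^*s}\,ds .\qedhere
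\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By polarization, (b) says exactly that $k_{j,b}$ and $\widetilde k_{j,b}$ have the same $f$ and $\ell$ for every sequence $b$. If (a)--(c) hold, Lemma~\ref{lem:transform} therefore shows that $Y$ and $\widetilde Y$ have the same law, and hence the same copula. Suppose conversely that the copulas agree.

\emph{Step 1: $Y$ and $\widetilde Y$ have the same law.} Each $T_i=\widetilde F_i^{-1}\circ F_i$ is an increasing homeomorphism of $\R$, and $\widetilde Y$ has the law of $(T_i(Y_n^{(i)}))_{i,n}$. We apply Proposition~\ref{prop:ratio} in both models, with thresholds $y$ and $T_i(y)$. This gives a constant $C>0$ such that
\[
\int_{T_i(I)}e^{-\widetilde c_is}\,ds=C\int_Ie^{-c_is}\,ds
\]
for all bounded intervals $I$. By monotone convergence, the identity also holds for half-lines.

If $c_i=0$, all half-lines have infinite mass on the right. Then $\widetilde c_i=0$ and $T_i$ is affine. If $c_i>0$, taking $I=[s,\infty)$ gives $\widetilde c_i>0$ and $e^{-\widetilde c_iT_i(s)}/\widetilde c_i=Ce^{-c_is}/c_i$, so $T_i$ is again affine. The case $c_i<0$ is symmetric. By the normalization in Assumption~\ref{ass}(v), each $T_i$ is the identity.

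\emph{Step 2: the most persistent factors agree.} Choose a common $\omega$, and an even $p$ such that $p\omega$ exceeds every $\kappa_j$ and $\widetilde\kappa_j$. Let $\kappa$ be the smallest of these rates, say $\kappa=\kappa_1$. By Proposition~\ref{prop:filter},
\[
e^{\kappa n}\Delta_{p,n}(b;Y)\longrightarrow\Psi_{1,p}\,\nu_1\,r_{k_{1,b}}(\ii).
\]
Replacing $b$ by $\theta b$ gives $r_{k_{1,b}}(\ii\theta)$ on the right. By Proposition~\ref{prop:weyl}, the limit is nonzero for some $b$. If the second model had no factor of rate $\kappa$, the same limit computed for $\widetilde Y$ would vanish. Hence $\widetilde\kappa_1=\kappa$, and on the imaginary axis
\[
r_{k_{1,b}}=a\,r_{\widetilde k_{1,b}}\quad\text{for all }b,\qquad a=\frac{\widetilde\Psi_{1,p}\,\widetilde\nu_1}{\Psi_{1,p}\,\nu_1}>0 .
\]

Exchanging the models if necessary, write $a=e^{-\kappa\tau}$ with $\tau\ge0$. For admissible $k$, let $k^\tau(u)=k(u-\tau)\mathbf 1_{\{u\ge\tau\}}$. Stationarity and the identity $\E[v_0-\E v_0\mid\mathcal F_{-\tau}]=e^{-\kappa\tau}(v_{-\tau}-\E v_0)$ give $r_{k^\tau}=e^{-\kappa\tau}r_k$. By Proposition~\ref{prop:weyl}, the kernels $k_{1,b}$ and $\widetilde k_{1,b}^{\,\tau}$ thus have the same $f$ and $\ell$.

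When $b_0=e_1$, the first kernel has $f(0)=\|\sigma_{11}\|^2>0$, which forces $\tau=0$. This proves (b) for $j=1$. It follows that $\Psi_{1,p}=\widetilde\Psi_{1,p}$, and then $a=1$ gives $\nu_1=\widetilde\nu_1$.

\emph{Step 3: induction.} By Lemma~\ref{lem:transform}, $Y^{[1]}$ and $\widetilde Y^{[1]}$ have the same finite dimensional characteristic functions, and these never vanish. Dividing by them shows that $Y-Y^{[1]}$ and $\widetilde Y-\widetilde Y^{[1]}$ have the same law. Step 2 applies to these remainders as long as either contains a factor. This proves (a) and (b), and the final remainder gives (c).

Finally, panels with the same law have the same copula, so $F_i=\widetilde F_i$ by Step 1. Equality of the quantile functions $\phi_i\circ F_i^{-1}$ and $\widetilde\phi_i\circ F_i^{-1}$ gives $\phi_i=\widetilde\phi_i$. The converse is immediate.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:est}}
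\begin{proof}
\emph{Step 1: compactness.} Describe a representation in the definition of $\mathcal M_R$ by $J$, the $\kappa_j$ and $\nu_j$, and the functions $K_j(u)K_j(u')^*$ and $K_j(u)\eta_j$. By the Arzel\`a--Ascoli theorem, every sequence of such data has a locally uniformly convergent subsequence. These functions record the inner products among the vectors $\eta_j$ and $K_j(u)^*e_i$. Positive semidefiniteness passes to the limit, so the limits again arise from vectors in a separable Hilbert space. The defining bounds also pass to the limit. The set of data is therefore compact.

Along such a subsequence, the solutions of \eqref{eq:ric} converge and have a common exponentially decaying bound. So the finite dimensional laws of $Y$ converge. The limiting marginals are continuous, and hence the copulas converge too. Thus $\mathcal M_R$ is compact. The pair $(J,\varrho)$ is continuous in the data, and it is unchanged when we normalize the coordinates of $Y$. By Theorem~\ref{thm:main} it is a function of the copula, and by compactness this function is continuous on $\mathcal M_R$.

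\emph{Step 2: sampling error.} Let $v^{j,m}$ solve \eqref{eq:v} from the value zero at time $-m$. The comparison theorem gives $v^{j,m}\le v^j$, and $\E(v_s^j-v_s^{j,m})=e^{-\kappa_j(s+m)}\E v_0^j$. The variable
\[
Y'=\sum_j\int_{-m}^0K_j(-s)\sqrt{v_s^{j,m}}\,dW_s^j
\]
is independent of $\mathcal F_{-m}$. Since $Y^{[0]}=0$ and $(\sqrt v-\sqrt{v'})^2\le|v-v'|$, we have $\E|Y_0-Y'|^2\le Ce^{-cm}$.

Let $V$ be as in the proof of Proposition~\ref{prop:ratio}, and let $0<a<\min(\nu_1,\frac12)$. Jensen's inequality and the gamma law of $v^1_0$ give $\E V^{-a}<\infty$. By conditional normality,
\[
|F_i(s)-F_i(s')|\le\E\min\big(1,|s-s'|V^{-1/2}\big)\le C|s-s'|^{2a}.
\]
So $U_0^{(i)}$ is within $Ce^{-cm}$ in $L^1$ of a variable independent of $\mathcal F_{-m}$. As $U_0^{(i)}$ is uniformly distributed, the same holds for $\mathbf 1\{U_0^{(i)}\le s\}$, uniformly in $s$.

The empirical distribution function of $U_1^{(i)},\dots,U_N^{(i)}$ therefore has variance at most $C/N$ at each point. Using monotonicity on a grid of mesh $N^{-1/4}$, we get $\E\max_{n\le N}|\widehat U_n^{(i)}-U_n^{(i)}|\le CN^{-1/4}$. Similarly, the time average of $\pi_l$ along $U$ has variance at most $Cl/N$. The monomial $\pi_l$ is $l$-Lipschitz for the maximum norm, and the periodic extension affects at most $l$ terms of its average. Summing over $l$ gives $\E\,\mathsf d(\widehat{\mathcal C}_N,\mathcal C)\le CN^{-1/4}$, where $\mathcal C$ is the true copula.

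\emph{Step 3: selection.} The sets $\mathcal M_R$ increase with $R$. The hypotheses make each $K_j$ H\"older continuous, so there is a least $R_0$ with $\mathcal C\in\mathcal M_{R_0}$. By compactness, $\mathcal C$ has positive distance from each $\mathcal M_R$ with $R<R_0$. By Step 2, the procedure selects $R_0$ with probability tending to one. The selected copula is then within $2\,\mathsf d(\widehat{\mathcal C}_N,\mathcal C)$ of $\mathcal C$. The continuity from Step 1 completes the proof.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:test}}
\begin{proof}
Choose operators $\Xi_j:L^2(\mathbb S^1)\to\R^d$ such that $\|\Xi_j^*e_i\|=1$ and $\langle\Xi_j^*e_i,\eta_j\rangle=\varrho'_{ij}$. For $\lambda>0$, adjoin to $X$ the stationary $\R^d$-valued solution of
\[
dO_t=-\lambda O_t\,dt+\sum_j\sqrt{v_t^j}\,(\Xi_j-A\sigma_j)\,dW_t^j ,
\]
and put $Y_n^\lambda=AX_n+O_n$. The maps $(x,o)\mapsto Ax+o$ and $A$ are surjections onto $\R^d$ whose null spaces are separable and infinite dimensional. They therefore differ by a linear homeomorphism from $L^2(\mathbb S^1)\oplus\R^d$ to $L^2(\mathbb S^1)$. Transporting $(X,O)$ by this map gives a model of the form \eqref{eq:X}. Its semigroup is exponentially stable and its local averages are $Y^\lambda$. It has $K_j(0)=\Xi_j$, and so its leverage is $\varrho'$. We keep the maps $\phi_i$ and then restore the normalization, which does not change the prices.

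As $\lambda\to\infty$, we have $Y_n^\lambda\to Y_n$ in $L^2$. Given $L$ and all the $B^j$, both $(Y_n^\lambda)_{n=1}^N$ and $(Y_n)_{n=1}^N$ are Gaussian, and the conditional means and covariances converge in probability.

The limiting covariance is almost surely nonsingular. Indeed, take a nontrivial combination $\sum_n\langle b_n,Y_n\rangle$, and let $n$ be the last day with $b_n\ne0$. By nondegeneracy and continuity, $(K_j(u)^*b_n)^\perp\ne0$ for some $j$ and all small $u$. Since $v^j$ is positive at almost every time, the conditional variance of the combination is positive.

The total variation distance between the conditional laws thus tends to zero in probability. Taking expectations and applying the maps $\phi_i$ proves the claim.
\end{proof}

\end{document}
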